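# THE SMOOTHED SIZE OF THE EQUITABLY EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Equitable efficiency is meant to narrow the Pareto set when the criteria are comparable. This paper determines how much it does so in the smoothed model. There are $m$ linear criteria on an arbitrary subset of $\{0,1\}^n$. Their constant terms are arbitrary, and their coefficients are chosen in $[-1,1]$ and then perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. Up to logarithmic factors, the logarithm of the largest expected number of equitably efficient solutions is $\min\{m,\,n,\,(n^2m/\sigma^2)^{1/5}\}$. The lower bound uses widely spaced constant terms. For $m=n$ and fixed $\sigma$ this gives $\exp(n^{3/5+o(1)})$ solutions, against $\exp(\Theta(n))$ for Pareto-optimality. If the ordered outcomes are cumulated a fixed number $r$ of times, the exponent $1/5$ becomes $1/(2r+3)$. For bounded linear programs whose lower bounds are also perturbed, with fixed noise levels, the expected number of sets of active lower bounds at equitably efficient solutions is subexponential when $m\le n^{3-\varepsilon}$. It can be exponential when $m\ge n^3$.

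**Keywords:** Multiple criteria, equity, Lorenz dominance, smoothed analysis, metric entropy.

## 1. INTRODUCTION

In many allocation and location problems there is one criterion for each person affected. The number of criteria is then comparable to the number of decision variables, or larger, and the Pareto set is enormous. Kostreva and Ogryczak [1] added two axioms to the preference model: impartiality and the Pigou–Dalton principle of transfers. They proposed the resulting concept of equitable efficiency as a way to reduce the solution set; see [2] for a recent treatment.

Their paper in fact describes a chain of concepts. Sorting the outcomes gives symmetric efficiency. Cumulating the sorted outcomes gives equitable efficiency. Cumulating again and again leads to the lexicographic minimax. We ask how many solutions each step of this chain leaves.

Consider the problem
$$\min\{a+Cx:\ x\in S\},\tag{1}$$
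where

- $S\subseteq\{0,1\}^n$ is an arbitrary nonempty feasible set, $n\ge2$,
- $C$ is the $m\times n$ matrix of the criteria, $m\ge 2$,
- $a\in\mathbb R^m$ is an arbitrary vector of initial outcomes.

The vector $a$ has no effect on Pareto-optimality. It does affect equity, since it helps to decide who is worse off.

In the worst case all $2^n$ solutions are equitably efficient, even for $m=2$ (Example 2.1). We therefore use smoothed analysis [3]. An adversary chooses $S$, $a$ and a matrix $\bar C$ with entries in $[-1,1]$. The matrix is then perturbed in one of two ways.

**Gaussian model.** $C=\bar C+\sigma G$, where $0<\sigma\le1$ and the entries of $G$ are independent standard normal variables. Here we put $\phi=\sqrt m/\sigma$.

**Shared cost model.** $C=\bar C+\mathbf 1b^T$, where $\mathbf 1$ is the vector of ones. The costs $b_1,\dots,b_n$ are independent, and the adversary chooses their densities subject to an upper bound $\phi\ge1$.

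Let $E_r$ be the set of solutions that are efficient after sorting and $r$ cumulations, so that $E_1$ is the equitably efficient set. Put
$$D_r=\min\{m,\ n,\ (n\phi)^{2/(2r+3)}\},\qquad L=\ln(mn\phi).\tag{2}$$
Our main result (Corollary 4.1) holds in both models. For fixed $r$, once $D_r$ exceeds a constant,
$$c_r\,D_r\ \le\ \ln\,\sup\,\mathbb E|E_r|\ \le\ c_r'\,D_r\,L^3 ,\tag{3}$$
where the supremum is over the choices of the adversary and $c_r,c_r'>0$ depend only on $r$. For $m=n$ and fixed $\sigma$ in the Gaussian model, the picture is as follows.

| Solution concept | Largest expected number of solutions |
|---|---|
| Pareto-optimality | $\exp(\Theta(n))$ |
| symmetric efficiency ($r=0$) | $\exp(\Theta(n))$ |
| equitable efficiency ($r=1$) | $\exp(n^{3/5+o(1)})$ |
| doubly cumulative criteria ($r=2$) | $\exp(n^{3/7+o(1)})$ |

Thus impartiality alone leaves an exponential set, and the principle of transfers makes it subexponential. The upper bounds hold for every $a$, including $a=0$. The lower bound for $E_r$ uses a vector $a$ with widely spaced coordinates.

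The smoothed number of Pareto-optimal solutions was first bounded by Beier and Vöcking [4], for two criteria. Polynomial bounds for every fixed $m$ are due to Röglin and Teng [5], Moitra and O'Donnell [6], and Brunsch and Röglin [7]. The last two grow as $n^{2(m-1)}$, and an exponent linear in $m$ is necessary [8]. These bounds apply to $E_1$ because it is contained in the Pareto set, but they exceed $2^n$ once $m$ is of order $n/\log n$. Another line of work constructs small sets that approximate all equitable solutions within a given factor [9–11]. It does not bound the efficient set itself. We know of no earlier subexponential smoothed bound on that set for $m\ge n$.

Section 2 defines the chain of solution concepts. Section 3 develops a covering estimate and a counting inequality. Section 4 proves both sides of (3). Section 5 treats linear programs with continuous variables.

Throughout, $\|\cdot\|$ is the maximum norm and $|x-x'|$ is the Hamming distance between binary vectors. The constants hidden in $O(\cdot)$ are absolute.

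## 2. EQUITABLE EFFICIENCY OF HIGHER DEGREE

Let $\Theta(y)=(\theta_1(y),\dots,\theta_m(y))$ be the vector $y$ sorted in nonincreasing order. Put $\Theta^0=\Theta$, and for $r\ge1$ let $\Theta^r(y)$ be the vector of partial sums of $\Theta^{r-1}(y)$. The outcomes are sorted only once, so that
$$\theta^r_k(y)=\sum_{i=1}^k\binom{k-i+r-1}{r-1}\theta_i(y)\qquad(r\ge1).\tag{4}$$

**DEFINITION 2.1:** *A feasible solution $x$ is $r$-efficient if there is no feasible $x'$ for which $\Theta^r(a+Cx')$ is componentwise at most $\Theta^r(a+Cx)$ and different from it. The set of $r$-efficient solutions is denoted by $E_r$, and the Pareto set by $P$.*

By [1, Section 2], $E_0$ is the symmetrically efficient set and $E_1$ is the equitably efficient set. The higher degrees are discrete forms of inverse stochastic dominance [12]. The next statement makes precise a remark in [1, Section 3].

**PROPOSITION 2.1:** *We have $P\supseteq E_0\supseteq E_1\supseteq\cdots$. For each instance of (1) and all sufficiently large $r$, $E_r$ is the set of lexicographic minimax solutions.*

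*Proof:* Sorting and cumulating both preserve componentwise dominance, which gives the inclusions.

Suppose $\Theta(y')$ and $\Theta(y)$ first differ at position $i_0$. Then $\Theta^r(y')$ and $\Theta^r(y)$ first differ there too, and by the same amount. Hence lexicographic minimax solutions are $r$-efficient.

The coefficient of $\theta_i$ in (4) is a polynomial in $r$ of degree $k-i$. So if $\theta_{i_0}(y')<\theta_{i_0}(y)$, then $\theta_k^r(y')<\theta^r_k(y)$ for all $k\ge i_0$ when $r$ is large. Since $S$ is finite, the claim follows. □

It is convenient to turn the sums (4) into averages. For $r\ge1$ let $H$ be the lower triangular matrix with entries
$$H_{ki}=\binom{k-i+r-1}{r-1}\Big/\binom{k+r-1}{r}\qquad(i\le k).$$
For $r=0$ let $H$ be the identity. Define $M(y)=H\Theta(y)$. In Definition 2.1 we may replace $\Theta^r$ by $M$.

**PROPOSITION 2.2:** *For all $y,y'\in\mathbb R^m$ and $t\in\mathbb R$,*
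$$M(y+t\mathbf 1)=M(y)+t\mathbf 1,\qquad \|M(y)-M(y')\|\le\|\Theta(y)-\Theta(y')\|\le\|y-y'\|.$$
*If $r\ge1$, every component of $M$ is convex.*

*Proof:* The rows of $H$ are nonnegative and sum to one. The map $\Theta$ is monotone and commutes with adding $t\mathbf 1$, so it does not increase distances in the maximum norm. For $r\ge 1$ each row of $H$ is nonincreasing. Therefore $M_k(y)$ is the maximum of the linear functions $\sum_iH_{ki}y_{\pi(i)}$ over all permutations $\pi$. □

*Example 2.1:* Let $S=\{0,1\}^n$ and $u(x)=\sum_j2^{-j}x_j$. Take the two criteria $u(x)$ and $-2u(x)$. Then $\Theta^1=(u(x),-u(x))$, so all $2^n$ solutions are equitably efficient. Examples of this kind are well known; compare [13].

## 3. COVERING AND COUNTING TECHNIQUES

We first show that about $N$ bits describe a change of $M$ with relative accuracy $N^{-r-1/2}$. The cumulations contribute the factor $N^{-r}$, and the linearity of the criteria contributes the factor $N^{-1/2}$.

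The first step is a discrete form of the classical entropy bound for smooth functions [14]. It uses a geometric grid of ranks, as in [10, 15].

**PROPOSITION 3.1:** *Let $r\ge0$ and let $N$ be a real number with $1\le N\le n$. The set $H([-1,1]^m)$ can be partitioned into at most $\exp(O((r+1)^3NL^2))$ sets of diameter at most $4N^{-r}$.*

*Proof:* For $r=0$ one set suffices. Let $r\ge1$ and $\gamma=1/(rN)$. Define breakpoints by $k_1=1$ and $k_{l+1}=\lfloor(1+\gamma)k_l\rfloor+1$. At most $1+2rN\ln m$ of them lie in $[1,m]$. For a rank $k$, let $k^-$ be the largest breakpoint not exceeding $k$. Then $k-k^-\le\gamma k$.

Write $H=H'+H''$, where $H'$ keeps the entries $H_{ki}$ with $i\le k^-$ and $H''$ keeps the others. With $h=k-k^-$, the sum of row $k$ of $H''$ is
$$\prod_{s=0}^{r-1}\frac{h+s}{k+s}\ \le\ r!\,(h/k)^r\ \le\ N^{-r}.$$
Indeed, the product vanishes if $h=0$, and otherwise $h+s\le(s+1)h$.

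Each row of $H'$ is a polynomial in $i$ of degree less than $r$, cut off at a breakpoint. Hence the rank $q$ of $H'$ is at most $r(1+2rN\ln m)$. The set $H'([-1,1]^m)$ lies in the unit ball of a $q$-dimensional normed space. By the usual volume argument it is covered by at most $(3N^r)^q$ balls of radius $N^{-r}$.

The balls with the same centers and radius $2N^{-r}$ cover $H([-1,1]^m)$. Finally, $q\ln(3N^r)=O(r^3NL^2)$. □

The second step uses Maurey's sampling argument [16].

**PROPOSITION 3.2:** *Let $v^1,\dots,v^n\in[-1,1]^m$, $y^0\in\mathbb R^m$ and $R\ge0$, and put*
$$Y=y^0+R\operatorname{conv}\{\pm v^1,\dots,\pm v^n\}.$$
*For $1\le N\le n$, the set $Y$ can be partitioned into at most $\exp(O((r+1)^3NL^2))$ classes so that, within each class,*
$$\|M(y)-M(y')\|\le4R\,N^{-r-1/2}.$$

*Proof:* Each point $v$ of the convex hull is the mean of a distribution on the vectors $\pm v^j$. Take $s=\lceil2N\ln(4m)\rceil$ independent samples from it. By Hoeffding's inequality, their average is farther than $N^{-1/2}$ from $v$ with probability at most $2m\exp(-s/(2N))<1$.

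There are at most $(2n)^s=\exp(O(NL^2))$ possible averages. So $Y$ is covered by this many balls of radius $\rho=RN^{-1/2}$.

If $y$ lies in the ball with center $y^1$, then $\|\Theta(y)-\Theta(y^1)\|\le\rho$. Hence
$$M(y)\in M(y^1)+\rho H([-1,1]^m).$$
It remains to subdivide each ball by Proposition 3.1. □

Note that the bound does not depend on $y^0$, and that the ranking of the outcomes may vary over $Y$.

We now turn to counting. The next result reduces the expected size of $E_r$ to a deterministic packing problem. The idea of translating the costs by the solution itself comes from Ta-Shma's proof of the isolation lemma [17]. There the translated events are disjoint. Here they may overlap, and we bound the overlap.

**PROPOSITION 3.3:** *Let $C=B+\mathbf 1b^T$, where $B$ is a fixed matrix and the $b_j$ are independent with densities at most $\phi$. Put*
$$d(x,x')=\|M(a+Bx)-M(a+Bx')\|.$$
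*For $\eta>0$, let $t(\eta)$ be the largest size of a set $T\subseteq S$ such that*
$$d(x,x')\ge\frac{\eta}{2\phi}\,|x-x'|\qquad\text{for all }x,x'\in T.\tag{5}$$
*Then $\mathbb E|E_r|\le(1+\eta)^n\,t(\eta)$.*

*Proof:* Write $b_j=q_j(u_j)$, where $u$ is uniform on $(0,1)^n$ and $q_j$ is the quantile function of $b_j$. The density bound gives
$$q_j(s+\eta)-q_j(s)\ge\eta/\phi\qquad(0<s<s+\eta<1).\tag{6}$$

By Proposition 2.2, $M(a+Cx)=M(a+Bx)+(b^Tx)\mathbf 1$. If $x$ is $r$-efficient, no feasible $x'$ improves all components of this vector. Thus
$$b^T(x-x')\le d(x,x')\qquad\text{for all }x'\in S.\tag{7}$$

Let $A_x\subseteq(0,1)^n$ be the set of those $u$ for which $x$ is $r$-efficient. Then
$$\mathbb E|E_r|=\sum_{x\in S}\operatorname{vol}(A_x)=\sum_{x\in S}\operatorname{vol}(A_x-\eta x).$$
All the translated sets lie in $(-\eta,1)^n$. It suffices to show that no point lies in more than $t(\eta)$ of them.

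Suppose that $v+\eta x\in A_x$ and $v+\eta x'\in A_{x'}$. Let $b$ and $b'$ be the corresponding cost vectors. Apply (7) to $x$ with $b$ and to $x'$ with $b'$, and add:
$$(b-b')^T(x-x')\le2d(x,x').\tag{8}$$
By (6), each coordinate in which $x$ and $x'$ differ contributes at least $\eta/\phi$ to the left side. The other coordinates contribute zero. So the set $\{x:\ v\in A_x-\eta x\}$ satisfies (5). □

## 4. SIZE OF EQUITABLY EFFICIENT SET

The two techniques fit together as follows. If $\eta$ is of order $\phi N^{-r-1/2}$, Proposition 3.2 bounds $\ln t(\eta)$ by about $N$. The factor $(1+\eta)^n$ then contributes about $n\phi N^{-r-1/2}$ to the exponent. The two terms balance at $N=(n\phi)^{2/(2r+3)}$.

**PROPOSITION 4.1:** *In both models, for every $r\ge0$ and every choice of the adversary,*
$$\mathbb E|E_r|\le\exp\big(O((r+1)^3D_rL^3)\big).\tag{9}$$
*The bound for $r=0$ also holds for the Pareto set.*

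*Proof:* Put $\Gamma=1+\sqrt{2\ln(2mn)}$. We first prove (9) in the setting of Proposition 3.3, assuming that the entries of $B$ lie in $[-\Gamma,\Gamma]$. This includes the shared cost model. There are three cases.

If $D_r=n$, we use $|S|\le2^n$.

If $D_r=m$, take $\eta=1/n$. For a set $T$ satisfying (5), the points $M(a+Bx)$, $x\in T$, lie in a cube of side $2\Gamma n$. Their mutual distances are at least $1/(2n\phi)$. So $\mathbb E|E_r|\le e\,(1+4\Gamma n^2\phi)^m=\exp(O(mL))$.

In the remaining case put
$$N=D_r=(n\phi)^{2/(2r+3)}\in[1,n],\qquad \eta=16\,\Gamma\phi N^{-r-1/2}.$$
Let $T$ satisfy (5), and let $T'\subseteq T$ have Hamming diameter at most $h$. Fix $x^0\in T'$. The outcomes $a+Bx$, $x\in T'$, lie in the set $Y$ of Proposition 3.2, where $y^0=a+Bx^0$, $R=\Gamma h$, and the $v^j$ are the columns of $B/\Gamma$. If two of these outcomes belong to the same class, then (5) gives
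$$|x-x'|\le\frac{2\phi}{\eta}\cdot4\Gamma hN^{-r-1/2}=\frac h2 .$$
Thus $T'$ splits into at most $\exp(O((r+1)^3NL^2))$ sets of Hamming diameter at most $h/2$. Starting from $T$ and $h=n$, we reach single points after $\lfloor\log_2n\rfloor+1$ rounds. Hence $\ln t(\eta)=O((r+1)^3NL^3)$. Since $n\eta=16\Gamma N$, Proposition 3.3 gives (9).

Now consider the Gaussian model. Put
$$b_j=\frac{\sigma}{m}\sum_{i=1}^mG_{ij},\qquad B=C-\mathbf 1b^T.\tag{10}$$
The $b_j$ are independent normal variables with standard deviation $1/\phi$, so their densities are at most $\phi$. The mean of a Gaussian sample is independent of the deviations from it, so $B$ is independent of $b$. The columns of $B$ are independent, and the entries of $B-\bar C$ are centered normal variables with variance at most one.

Call a column of $B$ *large* if it has an entry outside $[-\Gamma,\Gamma]$. Each column is large with probability at most $2m\exp(-(\Gamma-1)^2/2)=1/n$. If $J$ is the set of large columns, then $\mathbb E\,2^{|J|}\le(1+1/n)^n\le e$.

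Condition on $B$, and split $S$ into at most $2^{|J|}$ parts according to the values $x_j$, $j\in J$. An $r$-efficient solution remains $r$-efficient within its part. Within a part the large columns contribute a constant vector, so we may add that vector to $a$ and replace these columns of $B$ by zero. The bound already proved applies to each part. Summing over the parts and averaging over $B$ costs only a factor $e$.

For the Pareto set, use the argument for $r=0$ with the identity map in place of $M$. □

For the lower bound we use the ordered weighted averages by which [1] generates equitably efficient solutions. As in [8], we count vertices of the cube that minimize weighted sums. The difficulty is that the weights must now be $r$-fold cumulations of a positive vector, which leaves little room to vary them.

**PROPOSITION 4.2:** *For each $r\ge0$ there are constants $c>0$ and $D^*$ with the following property. In either model, if $D_r\ge D^*$, there is an instance with $S=\{0,1\}^n$ for which, with probability at least $1-e^{-cD_r}$, at least $e^{cD_r}$ points of $S$ are $r$-efficient. These points are $r$-efficient even when the feasible set is enlarged to $[0,1]^n$.*

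*Proof:* Below, $c_1,c_2,c_3$ are positive constants depending at most on $r$. Put
$$N=\Big\lfloor\frac{D_r}{2r+2}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{m}{(2r+2)N}\Big\rfloor,\qquad p=(r+1)\ell .$$
We take $D^*$ large enough that $N\ge64$. Since $D_r\le m$, we have $\ell\ge1$. Hence $\ell\ge m/((4r+4)N)$, and also $2pN\le m$.

*The weights.* Identify a vector $u\in\mathbb R^m$ with the polynomial $\sum_iu_iz^{m-i}$ modulo $z^m$. Summation by parts, repeated $r$ times, gives
$$\lambda^T\Theta^r(y)=w^T\Theta(y)\qquad\text{for }w=\lambda/(1-z)^r.\tag{11}$$
Let $\beta=1+z+\dots+z^{\ell-1}$. For $g=1,\dots,N$ define
$$\chi^g=z^{2p(g-1)}(1-z^p)(1-z^\ell)^r\beta,\qquad \psi^g=\frac{\chi^g}{(1-z)^r}=z^{2p(g-1)}(1-z^p)\beta^{r+1}.$$
Both $(1-z^\ell)^r\beta$ and $\beta^{r+1}$ have degree less than $p$. It follows that:

- vectors with different indices $g$ have disjoint supports;
- the entries of $\chi^g$ have absolute value at most $2^r$;
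- the entries of $\psi^g$ sum to zero, and their absolute values sum to $2\ell^{r+1}$.

For $t\in\{-1,1\}^N$ put $\lambda(t)=2^{r+1}\mathbf 1+\sum_gt_g\chi^g$. Its entries lie in $[2^r,3\cdot2^r]$. The corresponding weights in (11) are
$$w(t)=w^0+\sum_gt_g\psi^g,\qquad 0<w_i(t)\le3\cdot2^rm^r,$$
where $w^0$ is a positive vector that does not depend on $t$.

*The criteria.* Choose $s^1,\dots,s^n\in\{-1,1\}^N$ independently and uniformly; they will be fixed later. Put $v^j=\sum_gs^j_g\operatorname{sign}(\psi^g)$, where the sign is taken entrywise and $\operatorname{sign}(0)=0$. Define column $j$ of $\bar C$ by
$$\bar C_j=\frac12\Big(v^j-\frac{(w^0)^Tv^j}{(w^0)^T\mathbf 1}\,\mathbf 1\Big).$$
Its entries lie in $[-1,1]$. Moreover, $(w^0)^T\bar C_j=0$ and $(\psi^g)^T\bar C_j=\ell^{r+1}s^j_g$.

In the shared cost model, let each $b_j$ be centered normal with standard deviation $1/\phi$. In both models we then have
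$$w(t)^TC_j=\ell^{r+1}\,t^Ts^j+\nu_j(t),\tag{12}$$
where $\nu_j(t)$ is centered normal and independent of the signs. Its standard deviation is $\sigma\|w(t)\|_2$ in the Gaussian model and $\|w(t)\|_1/\phi$ in the shared cost model. In either case it is positive and at most $\omega=3\cdot2^rm^{r+1}/\phi$.

Define $x(t)\in\{0,1\}^n$ by setting $x_j(t)=1$ exactly when $w(t)^TC_j<0$. This point minimizes $w(t)^TCx$ over $[0,1]^n$.

*The number of minimizers.* Fix $t,t'$ that differ in $h\ge N/4$ coordinates. Write $t^Ts^j=U+V$ and $(t')^Ts^j=U-V$, where $U$ and $V$ are independent sums of $N-h$ and $h$ random signs.

By symmetry and Chebyshev's inequality, $0\le U\le2\sqrt N$ with probability at least $3/8$. The probability that $V\ge4\sqrt h$ is positive for every $h\ge16$, and it has a positive limit by the central limit theorem. It is therefore bounded below by an absolute constant. Since $4\sqrt h\ge2\sqrt N$, with probability at least $c_1$ we have
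$$t^Ts^j\ge2\sqrt N\qquad\text{and}\qquad(t')^Ts^j\le0 .$$

Condition on such a value of $s^j$, and let $\Phi$ be the standard normal distribution function. By (12), $x_j(t')=1$ with probability at least $1/2$. On the other hand, $x_j(t)=1$ with probability at most $\Phi(-\alpha)$, where
$$\alpha=2\sqrt N\,\ell^{r+1}/\omega\ \ge\ c_2\,\phi N^{-r-1/2}.$$
We have $1/2-\Phi(-\alpha)\ge\min\{1,\alpha\}/3$. Also, $N\le D_r$ implies $N\le n$ and $N^{r+3/2}\le n\phi$. Removing the conditioning, we get
$$\Pr[x_j(t)\ne x_j(t')]\ \ge\ c_3\min\{1,\phi N^{-r-1/2}\}\ \ge\ c_3N/n .$$
These events are independent for different $j$. Hence $\Pr[x(t)=x(t')]\le e^{-c_3N}$.

Now choose $t$ and $t'$ independently and uniformly. They differ in fewer than $N/4$ coordinates with probability at most $e^{-N/8}$. For suitable $c$ and $D^*$ we obtain
$$\Pr[x(t)=x(t')]\le e^{-N/8}+e^{-c_3N}\le e^{-3cD_r}.$$
Fix signs $s^1,\dots,s^n$ for which this inequality still holds. By Markov's inequality, with probability at least $1-e^{-2cD_r}$ over the noise, the fraction of pairs $(t,t')$ with $x(t)=x(t')$ is at most $e^{-cD_r}$. For a map with $k$ values this fraction is at least $1/k$. So $x(t)$ takes at least $e^{cD_r}$ values.

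*Their efficiency.* Put $a_i=-iA$. Choose $A$ so large that, with probability at least $1-e^{-2cD_r}$, the vector $a+Cx$ is decreasing for every $x\in[-1,1]^n$. On this event (11) gives
$$\lambda(t)^T\Theta^r(a+Cx)=w(t)^Ta+w(t)^TCx\qquad(x\in[-1,1]^n).\tag{13}$$
Thus $x(t)$ minimizes a combination of the components of $\Theta^r$ with positive coefficients, and so it is $r$-efficient. The total probability of failure is at most $2e^{-2cD_r}$, which is at most $e^{-cD_r}$ if $D^*$ is large enough. □

Propositions 4.1 and 4.2 together give the main result.

**COROLLARY 4.1:** *For each fixed $r$, in both models, the bounds (3) hold whenever $D_r$ exceeds a constant depending on $r$. In particular, take the Gaussian model with fixed $\sigma$ and $m=\lceil n^\mu\rceil$, where $\mu>0$ is fixed. Then*
$$\sup_{S,\,a,\,\bar C}\mathbb E|E_r|=\exp\big(n^{\kappa+o(1)}\big),\qquad\kappa=\min\Big\{\mu,\ 1,\ \frac{2+\mu}{2r+3}\Big\}.$$

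Note that $D_0=\min\{m,n\}$ in the Gaussian model. So the Pareto set and the symmetrically efficient set both have exponent $\min\{\mu,1\}$. For the Pareto set this holds already with $a=0$.

The principle of transfers lowers the exponent exactly when $1/2<\mu<3$. In the shared cost model with fixed $\phi$, the equitable exponent is $2/5$ for every $\mu\ge2/5$.

The bounds (3) also hold for the number of $r$-efficient vertices of a linear program over a $0/1$ polytope. Such vertices are $r$-efficient within the vertex set, and Proposition 4.2 applies to the solid cube.

Since the constant in (9) is absolute, we may also let $r$ grow. This measures how fast the chain of Proposition 2.1 shrinks.

**COROLLARY 4.2:** *In both models, $\mathbb E|E_r|\le\exp(O(L^6))$ for every $r\ge L$.*

*Proof:* For $r=\lceil L\rceil$ we have $D_r\le e$, and (9) applies. For larger $r$ use Proposition 2.1. □

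## 5. PROBLEMS WITH CONTINUOUS VARIABLES

In a linear program the equitably efficient set is usually infinite, and it need not contain a vertex of the feasible set. To locate it, one wants to know which faces it meets. We bound their number when the lower bounds on the variables are perturbed as well. Perturbations of this kind were used to analyze the simplex method in [18, 19].

Let $K\subseteq[-1,1]^n$ be an arbitrary polytope and let $0<\tau\le1$. Replace $S$ in (1) by
$$Q=\{x\in K:\ x_j\ge-\tau\xi_j\ \text{ for }j=1,\dots,n\},$$
where $\xi$ is uniform on $(0,1)^n$ and independent of $C$.

**DEFINITION 5.1:** *The pattern of $x\in Q$ is the vector $z\in\{0,1\}^n$ with $z_j=1$ exactly when $x_j>-\tau\xi_j$. The set of patterns of $r$-efficient solutions is denoted by $Z_r$.*

This covers programs in standard form, given by linear equations and the perturbed nonnegativity constraints, provided their feasible sets stay in $[-1,1]^n$. The equations are not perturbed. For such programs, $|Z_r|$ is the number of faces of $Q$ whose relative interior contains an $r$-efficient solution.

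**PROPOSITION 5.1:** *In both models, for every $r\ge1$ and every choice of $K$ and of the criteria,*
$$\mathbb E|Z_r|\le\exp\big(O(r^3\,(n^3\phi/\tau)^{2/(2r+7)}L^2)\big).$$

*Proof:* Put $N=(n^3\phi/\tau)^{2/(2r+7)}$. Since $|Z_r|\le2^n$, we may assume $N\le n$. Put $\eta=N/n$.

Write $C=B+\mathbf 1b^T$, with $B=\bar C$ in the shared cost model and with (10) in the Gaussian model. Let $R=\sum_j\|B_j\|$ be the sum of the norms of the columns of $B$. The columns are independent, and $\mathbb E\exp\|B_j-\bar C_j\|\le2m\sqrt e\le4m$. By Markov's inequality,
$$R\le n(1+\ln(8m))\tag{14}$$
except with probability at most $2^{-n}$. The exceptional event adds at most one to $\mathbb E|Z_r|$. We condition on a matrix $B$ satisfying (14), and use $d$, $q_j$ and $u$ as in Proposition 3.3.

Let $A_z\subseteq(0,1)^{2n}$ be the set of pairs $(u,\xi)$ for which $z\in Z_r$. It is measurable, because the condition is semialgebraic in $(b,\xi)$. Translate $A_z$ by $(-\eta z,\eta z)$. All the translates lie in a box of volume $(1+\eta)^{2n}\le e^{2N}$. So it suffices to bound, for each point $(v,\zeta)$, the size of
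$$T=\{z:\ (v+\eta z,\ \zeta-\eta z)\in A_z\}.$$

For $z\in T$, let $b^z$ and $Q^z$ be the costs and the feasible set determined by $(v+\eta z,\zeta-\eta z)$. Let $x^z$ be an $r$-efficient solution of this instance with pattern $z$. Then
$$x^z_j=-\tau\zeta_j\ \text{ if }z_j=0,\qquad x^z_j>-\tau\zeta_j+\tau\eta\ \text{ if }z_j=1.\tag{15}$$

Take $z,z'\in T$. The point $x^{z'}$ need not lie in $Q^z$. However, by (15) it satisfies every lower bound that is active at $x^z$. So the segment from $x^z$ to $x^{z'}$ starts with a piece of $Q^z$. If $x^{z'}$ improved every component of $M$ under the costs $b^z$, then by convexity (Proposition 2.2) so would the points of this piece other than $x^z$. This would contradict the efficiency of $x^z$. Therefore
$$(b^z)^T(x^z-x^{z'})\le d(x^z,x^{z'}).$$

Add the same inequality with $z$ and $z'$ exchanged. Where $z_j=z'_j$, the costs $b_j^z$ and $b_j^{z'}$ agree. Where $z_j\ne z_j'$, (6) and (15) give $(b^z_j-b^{z'}_j)(x^z_j-x^{z'}_j)\ge\tau\eta^2/\phi$. Hence
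$$\frac{\tau\eta^2}{\phi}\,|z-z'|\le2d(x^z,x^{z'}).$$

All the vectors $a+Bx^z$ lie in the set $Y$ of Proposition 3.2, with $y^0=a$ and $v^j=B_j/\|B_j\|$ (and $v^j=0$ for a zero column). If two of them belong to the same class, then
$$|z-z'|\le\frac{8\phi R\,N^{-r-1/2}}{\tau\eta^2}=\frac{8R}{n}\,N=O(NL).$$
Each class therefore accounts for at most $(n+1)^{O(NL)}$ patterns. There are at most $\exp(O(r^3NL^2))$ classes, which completes the proof. □

**COROLLARY 5.1:** *Take the Gaussian model with fixed $\sigma$, $\tau$ and $\mu>0$, and with $m=\lceil n^\mu\rceil$.*

*(i) If $\mu<3$, every instance satisfies $\mathbb E|Z_1|\le\exp(n^{(6+\mu)/9+o(1)})$, which is subexponential.*

*(ii) If $\mu\ge3$, some instances have $\mathbb E|Z_1|=\exp(\Omega(n))$.*

*(iii) If $\mu\ge1$, some instances have $\exp(\Omega(n))$ patterns of Pareto-optimal solutions in expectation.*

*Proof:* Part (i) is Proposition 5.1. For the other parts take $K=[-1,1]^n$ and the criteria of Proposition 4.2, with $r=1$ for (ii) and $r=0$ for (iii). In both cases $D_r=n$. The set $Q$ is a box. By (13), its vertex with pattern $x(t)$ is $r$-efficient. □

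## 6. CONCLUSIONS

For binary problems with perturbed linear criteria and arbitrary initial outcomes, we have determined the smoothed size of each fixed member of the chain that leads from Pareto-optimality to the lexicographic minimax, up to a factor $L^3$ in the exponent. With as many criteria as variables and fixed Gaussian noise, the principle of transfers takes the solution set from exponential to subexponential size. Each further cumulation lowers the exponent again. For equitable efficiency the subexponential range ends at about $n^3$ criteria, both for binary problems and for the continuous problems of Section 5.

Three questions remain open. Our lower bound uses widely spaced initial outcomes, and the true exponent for $a=0$ may be smaller. For continuous problems we have found the threshold but not the exponent, which for $m=n$ lies between $3/5$ and $7/9$. Finally, our results count solutions, and they do not bound the time needed to generate them.
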